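# Joint Benefits of Cascades That Disturb Each Other: Unbudgeted Seeding on Networks with Symmetric Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the OEBI problem of Guo, Zhang and Wu, a promoter seeds an independent cascade, and a user's benefit drops, possibly below zero, when a rival's cascade also reaches her. The rival's seeds are fixed. We ask what can be achieved when both seed sets are chosen. We assume that there are no seed budgets and that the networks have *symmetric cycles*: every edge on a directed cycle has a reverse edge of the same probability. The maximum total benefit is then the value of a concave program. A randomized algorithm attains it up to $\varepsilon$ times the total weight, in time polynomial in the input size and $1/\varepsilon$. With more promoters, this remains true if the graph of rivalries is bipartite, and the task is NP-hard for every other fixed graph. Under the same assumptions, two selfish promoters always have a pure Nash equilibrium, and the damage a rival does to a best-responding promoter is submodular. If cycles of length two may be asymmetric, the approximation becomes NP-hard and pure equilibria can fail to exist. The main tool extends the recently proved Kozma–Nitzan percolation inequality from undirected graphs to networks with symmetric cycles.

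## I. Introduction

Products are often advertised by giving them to some users of a social platform and letting recommendations spread. Influence maximization (IM) [2] asks for $k$ seeds with the largest expected spread. Under the independent cascade model (IC-model), the spread is monotone and submodular, so a greedy algorithm approximates it well.

Guo, Zhang and Wu [1] observed that a user who also hears about a rival product is worth less, and may even cause a loss. Their problem, overall evaluations on benefits of influence (OEBI), has an objective that is neither monotone, submodular nor supermodular. They apply the modular-modular procedure [7] and obtain a data-dependent guarantee.

Their formulation treats the rival's seeds as given, although disturbance is mutual. A company that owns both products wants to plan the two campaigns together, and two separate companies will react to each other. Moreover, the NP-hardness proof in [1] removes the rival and uses only the budget, so it does not show whether disturbance is itself a source of hardness. We isolate this question by dropping the budget, which does not make the problem trivial.

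**Example 1.** Take an undirected star with $N\ge7$ leaves and edge probabilities $1/2$. Each leaf is worth $1$. The hub is a rival seed, and reaching it costs $3N/4$. Seeding one leaf earns $3/4-N/8<0$, and seeding the hub earns $-N/4$. Hence the greedy and modular-modular algorithms of [1] return the empty set, whatever the budget. Seeding everybody earns $N/4$.

We study the *joint OEBI problem*, in which both seed sets are chosen to maximize the sum of the two overall benefits. For networks with symmetric cycles, we show that it is equivalent to a concave program (Theorem 3) and has a fully polynomial randomized additive approximation scheme (Theorem 4). The algorithm builds a nested family of seed sets for each promoter and traverses the two families in opposite directions. It extends to many promoters when their rivalry graph is bipartite, and all other fixed rivalry graphs are NP-hard (Theorem 5).

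The same structure governs selfish behavior on these networks. Two promoters have a pure equilibrium, and an approximate one can be computed (Theorem 6). A rival with $k$ seeds can achieve a $1-1/e$ fraction of the largest possible damage to an unbudgeted, best-responding promoter, up to an additive error (Theorem 7). Without symmetric cycles, both the approximation scheme (unless NP $\subseteq$ BPP) and the existence of equilibria are lost (Theorem 1).

**Organization:** Sec. II reviews earlier work, and Sec. III defines the problem. Sec. IV proves the negative results and the structural tools. Sec. V gives the algorithm, Sec. VI treats strategic rivals, and Sec. VII concludes.

## II. Related Works

**Influence Maximization and Competitive IM:** Kempe *et al.* [2] introduced IM, and Borgs *et al.* [6] introduced reverse reachable sets. Seeding against competitors was studied in [3]–[5], with budgets and with cascades that interact while they spread. In [1] and here, cascades spread independently and interact only through benefits.

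**Unbudgeted Seeding with Losses:** For one cascade with deterministic spread, the unbudgeted problem is Picard's maximum closure problem [8]. Abebe *et al.* [9] solve a deterministic overexposure model by minimum cut and name probabilistic contagion as a direction for further work. Bulteau *et al.* [10] study a related signed objective, parameterized by the number of random edges. We allow all edges to be random and optimize over several interacting cascades.

**Percolation Inequalities:** Kozma and Nitzan [11] conjectured that
$$\Pr[u\leftrightarrow b]\ge\Pr[u\leftrightarrow A]\cdot\min_{a\in A}\Pr[a\leftrightarrow b]$$
in undirected percolation. AI systems proved this in 2026; see [12]–[15] for expositions and extensions. Our proof of Theorem 2 takes from that work the elimination of one node at a time, the cone of increasing functions, and monotonicity under deletion. The resampling chain goes back to van den Berg, Häggström and Kahn [16]. We claim no novelty for the undirected case of Theorem 2. The additional step is a chain that carries the downstream part of a reverse reachable set, which handles one-way edges between undirected components.

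**Non-submodular Maximization:** Rounding by nested sets is the idea of the Lovász extension [17]. Our envelope adapts the Gittins index in Whittle's form [18] and the representation of Markov potentials by expected suprema [19]. Deriving equilibria from monotone best responses is standard [20]. The difficulty here is that the payoffs are not supermodular in the seed sets, so these tools do not apply directly.

## III. Problem Formulation

### A. Diffusion Model and Realization

An IC-model on a set $V$ of $n$ users assigns a probability $p_{uv}\in(0,1]$ to each of its directed edges. In a realization, each edge is *live* independently with its probability. The reverse reachable set $R_u$ consists of $u$ and all nodes with a live path to $u$. A seed set $S$ activates $u$ with probability
$$x_u(S)=\Pr[R_u\cap S\ne\emptyset].$$
Each $x_u$ is monotone and submodular. We write $x(S)=(x_u(S))_{u\in V}$.

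A model has **symmetric cycles** if every edge $(u,v)$ on a directed cycle has a reverse edge with $p_{vu}=p_{uv}$. Its strongly connected components, called *blocks*, are undirected communities joined acyclically by one-way edges. The class contains all undirected and all acyclic networks. It also contains the model of [9] with probabilistic links, where accepting users talk to each other and rejecting users only listen.

In such a model, we replace each pair of opposite edges by one undirected edge with a single coin. The law of each $R_u$ is unchanged, because a backward search from $u$ tests at most one edge of each pair.

Vector inequalities are coordinatewise, and $c^+,c^-$ are the positive and negative parts of $c$. A set function is *increasing* if it is non-decreasing under inclusion. We write $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$.

### B. Problem Definition

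The promoter and the rival diffuse independently under models $\Omega^p$ and $\Omega^r$, whose edges may differ. Primes mark the rival's quantities. As in [1], the promoter earns $p(u)\ge0$ from a user reached only by its cascade, and $q(u)\le p(u)$ from a user reached by both. Put $l=p-q\ge0$. For seed sets $S$ and $T$, the two overall benefits are
$$f(S,T)=\sum_u x_u(S)\big[p(u)-l(u)x'_u(T)\big],$$
$$f'(S,T)=\sum_u x'_u(T)\big[p'(u)-l'(u)x_u(S)\big].$$
The function $f(\cdot,T)$ is the objective of [1]. Errors are measured against the total weight $W=\sum_u\big(p(u)+l(u)+p'(u)+l'(u)\big)$.

**Problem 1 (Joint OEBI).** Find $S,T\subseteq V$, of any sizes, that maximize $f(S,T)+f'(S,T)$.

A pair $(S,T)$ is a *pure $\eta$-equilibrium* if neither side gains more than $\eta$ by changing its own seed set. For $\eta=0$ it is a *pure equilibrium*.

## IV. Further Discussions about Joint OEBI

### A. The Properties

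Problem 1 contains the maximization of $c\cdot x(S)$ for any $c\in\mathbb R^V$. Indeed, let $\Omega^r$ have no edges, and put $p=c^+$, $l=p'=c^-$ and $l'=0$. Then $T=V$ is always optimal, and the total benefit is $c\cdot x(S)+\|c^-\|_1$.

**Theorem 1.** *Suppose that $\Omega^p$ need not have symmetric cycles.*

1. *For some constant $\varepsilon_0>0$, solving Problem 1 within additive error $\varepsilon_0W$ is NP-hard. This holds even if all simple directed cycles have length two and $p_{uv}$ is the inverse in-degree of $v$.*
2. *There is an instance with three users and no pure equilibrium.*

*Proof.* Consider nodes $v,\bar v,h$. The edges $(v,h),(\bar v,h)$ have probability $1/2$, and their reverses have probability $1$. In the coordinates $(v,\bar v,h)$,
$$x(\{v\})=(1,\tfrac12,\tfrac12),\quad x(\{\bar v\})=(\tfrac12,1,\tfrac12),\quad x(\{v,\bar v\})=(1,1,\tfrac34),$$
and $x(S)=(1,1,1)$ if $h\in S$.

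(1) Given a cubic graph with $N$ vertices, take a copy $(v_i,\bar v_i,h_i)$ for each vertex $i$, with weights $c=(300,300,-800)$. For each ordered adjacent pair $(i,j)$, add a sink of weight $-16$, with edges of probability $1/2$ from $v_i$ and $\bar v_j$.

Seeding a sink never helps. A copy earns $50$ if its seed set is $\{v_i\}$ or $\{\bar v_i\}$, and at most $0$ otherwise. Changing its seeds alters the cost of its six sinks by at most $6\cdot16/2=48$. So any solution can be converted, without loss, to one that makes one of these two choices in every copy.

The two sinks of an edge then cost $20$ if its ends make the same choice, and $19$ otherwise. Hence $c\cdot x(S)$ is $20N$ plus the size of the corresponding cut. Since $W=O(N)$ and Max-Cut is APX-hard on cubic graphs [21], the claim follows.

(2) Use one copy for $\Omega^p$, and let $\Omega^r$ have the single edge $(v,\bar v)$, with probability $1$. Put
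$$p=(12,14,0),\quad l=(0,4,32),\quad p'=(8,0,1),\quad l'=(10,2,0).$$
Every best response of the rival contains $h$. If the rival does not reach $\bar v$, the promoter's options $\emptyset,\{v\},\{\bar v\},\{v,\bar v\}$ and $S\ni h$ earn $0,3,4,2,-6$, so it chooses $\{\bar v\}$. If the rival reaches $\bar v$, they earn $0,1,0,-2,-10$, so it chooses $\{v\}$.

Against $\{\bar v\}$, the rival's net weights at $(v,\bar v)$ are $(3,-2)$, so it seeds $v$ and reaches $\bar v$. Against $\{v\}$ they are $(-2,-1)$, so it does not reach $\bar v$. No pair is stable. ∎

Two further limits apply even with symmetric cycles. With a budget, an additive scheme polynomial in $1/\varepsilon$ would solve maximum coverage exactly. Without a budget, exact optimization is #P-hard.

To see the latter, take an undirected network with $c_v=\lambda>0$, $c_u=-1$ and all other weights zero, and let $\tau=x_u(\{v\})$. Harris' inequality gives $c\cdot x(S)\le(\lambda-\tau)x_v(S)$, with equality at $\emptyset$ and $\{v\}$. For $\lambda\ne\tau$, an optimal set therefore has $x_v(S)>0$ exactly when $\lambda>\tau$. Binary search then computes $\tau$, which is #P-hard [22].

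### B. A Domination Principle

We use the following result, which is [16, Theorem 3.2] after adding a common source.

**Lemma 1.** *Let each directed or undirected edge of a finite graph be live independently, and let $K,C$ be disjoint node sets. Conditioned on there being no live path from $K$ to $C$, any two increasing functions of the set reachable from $K$ have non-negative covariance. By reversing the edges, the same holds for the set that reaches $C$.*

**Lemma 2.** *Let the model have symmetric cycles and all probabilities less than $1$. Let $K\subset V$, let $w\notin K$, let $\phi$ be increasing, and let $t\le\mathbb E[\phi(R_w)\mid R_w\cap K=\emptyset]$. There is a non-negative increasing function $\chi$ such that, for all $u\notin K\cup\{w\}$,*
$$\mathbb E[\phi(R_u)-t;\ w\in R_u,\ R_u\cap K=\emptyset]=\mathbb E[\chi(R_u);\ R_u\cap(K\cup\{w\})=\emptyset].\tag{1}$$

*Proof.* Order the blocks so that one-way edges go forward. Let $B$ be the block of $w$, and let $V^-$ and $V^+$ be the unions of the earlier and later blocks. Call $C$ *admissible* if $C\subseteq(B\cup V^+)\setminus K$.

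*Step 1: the earlier blocks.* Let $G^-$ be the graph on $V$ formed by the edges that meet $V^-$. In its realization, let $\Lambda(C)$ be the set that reaches $C$, and let $J$ be the set of nodes of $B\cup V^+$ reachable from $K$. In particular, $K\setminus V^-\subseteq J$. For $u\notin V^-$, put $D_u=R_u\setminus V^-$. This set is independent of the edges of $G^-$, and
$$R_u=\Lambda(D_u),\qquad R_u\cap K=\emptyset\iff D_u\cap J=\emptyset .$$
For admissible $C$, let $J_C$ have the law of $J$ given $J\cap C=\emptyset$, and put
$$\psi(C)=\mathbb E[\phi(\Lambda(C))\mid J\cap C=\emptyset].$$

Let $C\subseteq C'$ be admissible. The event $J\cap C'=\emptyset$ is decreasing in the set reachable from $K$. By Lemma 1, $J_{C'}$ is stochastically smaller than $J_C$, so they can be coupled with $J_{C'}\subseteq J_C$.

Next, given $\Lambda(C)=L$ with $L\cap K=\emptyset$, the probability of $J\cap C'=\emptyset$ is the probability that $K$ does not reach $C'\setminus C$ in $G^--L$. This increases with $L$. By the reversed form of Lemma 1, conditioning further on $J\cap C'=\emptyset$ cannot lower the mean of $\phi(\Lambda(C))$. Since $\Lambda(C)\subseteq\Lambda(C')$, the function $\psi$ is increasing.

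*Step 2: a monotone Markov chain.* Draw the edges inside $B$ and from $B$ to $V^+$. For $U\subseteq V^+$ and $Y\subseteq B\setminus\{w\}$, consider the live components of $B\setminus Y$, and let $X$ be the one containing $w$. Define $Z(U,Y)$ as follows.

- If $X$ has no live edge into $U$, then $Z(U,Y)=X$.
- Otherwise, $Z(U,Y)$ is the union of $U$ and all components with a live edge into $U$.

This set contains $X$, increases with $U$, and decreases with $Y$.

For admissible $C$, draw $J_C$ independently. Let $Y_C$ be the union of the live components of $B\setminus C$ that meet $J_C$. If $w\notin C$, let $X_C$ be the live component of $w$ in $B\setminus C$. If $w\notin Y_C$, put $Z_C=Z(C\cap V^+,Y_C)$. For $C\subseteq C'$, the coupling of Step 1 gives
$$Y_{C'}\subseteq Y_C,\qquad X_{C'}\subseteq X_C,\qquad Z_C\subseteq Z_{C'}\tag{2}$$
whenever these sets are defined.

A *state* is an admissible set containing $w$. For a function $\Phi$ on states, put
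$$Q\Phi(C)=\mathbb E\,\Phi(Z_C),\qquad \bar\Phi(U,Y)=\mathbb E\,\Phi(Z(U,Y)).$$
By (2), the Markov kernel $Q$ preserves increasing functions. The event $Y_C=Y$ depends only on $J_C$ and the edges meeting $Y$, whereas $Z(U,Y)$ depends only on other edges. Hence
$$\mathbb E[\Phi(Z_C)\mid Y_C]=\bar\Phi(C\cap V^+,Y_C)\quad\text{on }\{w\notin Y_C\}.\tag{3}$$

*Step 3: two conditional laws.* Return to a realization of the whole network, and fix $u\in(B\cup V^+)\setminus K$. Let $U=D_u\cap V^+$, let $Y$ be the union of the live components of $B$ that meet $J$, and let
$$\mathcal A=\{D_u\cap J=\emptyset,\ w\notin Y\}.$$

(a) Condition on $D_u=C$ and $J\cap C=\emptyset$. The edges between $B\cap C$ and $B\setminus C$ are not live, and those inside $B\setminus C$ keep their law. So $Y$ has the law of $Y_C$. If $w\notin C$, then $(Y,D_w)$ has the law of $(Y_C,X_C)$.

(b) For $u\in B$, we have $U=\emptyset$ and $\mathcal A=\{u,w\notin Y\}$. For $u\in V^+$, the set $U$ depends only on edges inside $V^+$. In this case $\mathcal A$ says that $U\cap J=\emptyset$, that $w\notin Y$, and that no live edge goes from $Y$ to $U$. In both cases, $\mathcal A$ is determined by $J,U,Y$ and the edges meeting $Y$. Given these, the edges that define $Z(U,Y)$ keep their law. Therefore
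$$\mathbb E[\Phi(Z(U,Y))-\bar\Phi(U,Y);\ \mathcal A]=0.\tag{4}$$
On $\mathcal A$, we have $Z(U,Y)=D_u$ if $w\in D_u$, and $Z(U,Y)=D_w$ otherwise. For $u\in V^+$ this is the definition of $Z$. For $u\in B$ it holds because $B$ is undirected.

*Step 4: the Poisson equation.* Let $\nu$ be the law of $D_w$ given $D_w\cap J=\emptyset$. Taking $u=w$ in (a) and (4) shows that $\nu$ is stationary for $Q$. The $\nu$-mean of $\psi$ is at least $t$, and the least state $\{w\}$ has positive $\nu$-probability. Lower the single value $\psi(\{w\})$ until the mean equals $t$. The function $\psi$ remains increasing on states.

From any state, the chain moves to $\{w\}$ if no edge at $w$ is live. This has a fixed positive probability, so $Q^j\psi\to t$ geometrically. Thus
$$\Phi=\sum_{j\ge0}(Q^j\psi-t)$$
is increasing and satisfies $\Phi-Q\Phi=\psi-t$.

*Step 5: the function $\chi$.* For admissible $C$ with $w\notin C$, define
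$$\chi(C)=\mathbb E[\Phi(Z_C)-\Phi(X_C);\ w\notin Y_C].$$
On $\{w\notin Y_C\}$, the set $X_C$ is connected, contains $w$ and avoids $Y_C$, so $X_C\subseteq Z_C$. The integrand is therefore non-negative. By (2), both the integrand and the event increase with $C$. Hence $\chi$ is non-negative and increasing. Also $\chi(\emptyset)=0$, since $Z_\emptyset=X_\emptyset$. Extend $\chi$ to all sets by ignoring the nodes of $V^-\cup K\cup\{w\}$.

For $u\in V^-$, both sides of (1) vanish. For any other $u\notin K\cup\{w\}$ we have $D_u\ne\{w\}$, so the change to $\psi$ has no effect. The left side of (1) equals
$$\begin{aligned}\mathbb E[\Phi(D_u)-Q\Phi(D_u);\ \mathcal A,\ w\in D_u]&=\mathbb E[\Phi(D_u)-\bar\Phi(U,Y);\ \mathcal A,\ w\in D_u]\\&=\mathbb E[\bar\Phi(U,Y)-\Phi(D_w);\ \mathcal A,\ w\notin D_u]\\&=\mathbb E[\chi(D_u);\ D_u\cap J=\emptyset,\ w\notin D_u].\end{aligned}$$
The first equality uses (a), the second uses (4), and the third uses (a) and (3). The last expression is the right side of (1). ∎

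Let $\mathcal K$ be the convex cone of vectors $(\mathbb E\,\phi(R_u))_{u\in V}$ with $\phi$ non-negative and increasing. For a vector $s\ge0$, put $S_\theta=\{v:s_v>\theta\}$ and
$$\hat x_u(s)=\mathbb E\max_{v\in R_u}s_v=\int_0^\infty x_u(S_\theta)\,d\theta .$$
The cone contains the all-ones vector $\mathbf 1$ and every $\hat x(s)$.

**Theorem 2.** *Let the model have symmetric cycles, let $z\in\mathcal K$, and let $s\ge0$. If $z_u\ge\hat x_u(s)$ whenever $s_u>0$, then $z\ge\hat x(s)$.*

*Proof.* Write $z_u=\mathbb E\,\phi(R_u)$ and $M_u=\max_{v\in R_u}s_v$. First assume that all probabilities are less than $1$. List the support of $s$ as $w_1,\dots,w_r$ in non-increasing order of $s$, and let $K_j=\{w_1,\dots,w_j\}$. We construct non-negative increasing functions $\phi_j$ with
$$z_u-\mathbb E[M_u;\ R_u\cap K_j\ne\emptyset]=\mathbb E[\phi_j(R_u);\ R_u\cap K_j=\emptyset]\qquad(u\notin K_j).\tag{5}$$

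Take $\phi_0=\phi$. Given $\phi_j$, let $w=w_{j+1}$. If $R_u$ contains $w$ and avoids $K_j$, then $M_u=s_w$. So (5) at $u=w$, together with $z_w\ge\hat x_w(s)$, gives $\mathbb E[\phi_j(R_w)\mid R_w\cap K_j=\emptyset]\ge s_w$. Apply Lemma 2 with $t=s_w$. Then $\phi_{j+1}=\phi_j+\chi$ satisfies (5) for $j+1$. At $j=r$, (5) gives $z_u\ge\hat x_u(s)$ outside the support.

In general, replace $\phi$ by $\phi+\eta$ and multiply all probabilities by $1-\tau$. For fixed $\eta>0$, the hypothesis holds for small $\tau$ by continuity. Let $\tau\to0$ and then $\eta\to0$. ∎

Taking $z=x(\{b\})$ and $s=(\min_{a\in A}z_a)\mathbf 1_A$ gives the Kozma–Nitzan inequality for these networks.

### C. Decomposition into Nested Seed Sets

We say that $s\ge0$ *fits* $y\in\mathbb R^V$ if $\hat x(s)\ge y$, with equality wherever $s_u>0$.

**Algorithm 1: Fit$(y)$**

1. Set $K\leftarrow\emptyset$, $s\leftarrow0$ and $z\leftarrow0$.
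2. While some node $v$ has $z_v<y_v$:
   - Choose such a node maximizing $(y_v-z_v)/(1-x_v(K))$, and set $s_v$ to this value.
   - Set $z\leftarrow z+s_v\big(x(K\cup\{v\})-x(K)\big)$, and add $v$ to $K$.
3. Return $s$.

**Lemma 3.** *For arbitrary random sets $R_u\ni u$, Algorithm 1 stops within $n$ rounds and returns a vector that fits $y$. If $y\le\mathbf 1$, then $s\le\mathbf 1$.*

*Proof.* Let $t$ be the last value assigned, and initially let $t=\max(0,\max_u y_u)$. We maintain $y_u-z_u\le t(1-x_u(K))$ for all $u$. This implies that the denominators used are positive and that the next value is at most $t$. By maximality, the inequality also holds with the new value in place of $t$, and the update preserves it.

A chosen node $v$ has $z_v=y_v$ from then on. The values are non-increasing, so $\max_{v\in R_u}s_v$ is the value of the first chosen node in $R_u$, or zero if there is none. Hence the final $z$ equals $\hat x(s)$. ∎

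**Lemma 4.** *Let the model have symmetric cycles. For each $y\in\mathbb R^V$, the cone $\mathcal K$ has a least element $\mathcal E(y)$ above $y$. Each coordinate of this envelope is convex and $1$-Lipschitz in the maximum norm. If $s$ fits $y$, then*
$$\int_\theta^\infty x(S_t)\,dt=\mathcal E(y-\theta\mathbf 1)\qquad(\theta\ge0).\tag{6}$$

*Proof.* Let $s$ fit $y$. By Theorem 2, every $z\in\mathcal K$ with $z\ge y$ satisfies $z\ge\hat x(s)$. So $\mathcal E(y)=\hat x(s)$.

A convex combination of $\mathcal E(y)$ and $\mathcal E(\tilde y)$ lies in $\mathcal K$ and is above the same combination of $y$ and $\tilde y$. This gives convexity. The vector $\mathcal E(y)+\|y-\tilde y\|_\infty\mathbf 1$ lies in $\mathcal K$ and is above $\tilde y$. This gives the Lipschitz bound.

Finally, the $u$-coordinate of the left side of (6) is $\mathbb E(M_u-\theta)^+=\hat x_u((s-\theta\mathbf 1)^+)$. It is at least $y_u-\theta$, with equality if $s_u>\theta$, because $M_u\ge s_u$. Thus $(s-\theta\mathbf 1)^+$ fits $y-\theta\mathbf 1$. ∎

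**Lemma 5.** *Let the model have symmetric cycles. For all $A,B\subseteq V$ and $c\in\mathbb R^V$,*
$$c\cdot\big(x(A)+x(B)-x(A\cup B)\big)\le\max_S\,c\cdot x(S).$$

*Proof.* The vector $o=x(A)+x(B)-x(A\cup B)$ has $o_u=\Pr[R_u\text{ meets both }A\text{ and }B]$, so $o\in\mathcal K$. Let $s\le\mathbf 1$ fit $o$. Then $o=\mathcal E(o)=\int_0^1x(S_\theta)\,d\theta$ is a convex combination of vectors $x(S)$. ∎

## V. Algorithm Design

We treat the slightly more general objective
$$F(S,T)=a\cdot x(S)+b\cdot x'(T)-\sum_ud_u\,x_u(S)\,x'_u(T),$$
where $a,b\in\mathbb R^V$, $d\ge0$ and $W=\|a\|_1+\|b\|_1+\|d\|_1$. Problem 1 is the case $a=p$, $b=p'$, $d=l+l'$.

### A. The Concave Program

For $y,y'\in[0,1]^V$, let $s\le\mathbf 1$ fit $y$ under $\Omega^p$, and let $s'\le\mathbf 1$ fit $y'$ under $\Omega^r$. Denote their level sets by $S_\theta$ and $T_\theta$. Pair $S_\theta$ with $T_{1-\theta}$, so that one seed set grows as the other shrinks. Define
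$$I_u(y,y')=\int_0^1x_u(S_\theta)\,x'_u(T_{1-\theta})\,d\theta,$$
$$H(y,y')=a^+\!\cdot y-a^-\!\cdot\mathcal E(y)+b^+\!\cdot y'-b^-\!\cdot\mathcal E'(y')-\sum_ud_uI_u(y,y').\tag{7}$$
By (6), these values do not depend on which fitting vectors are used.

**Theorem 3.** *Let both models have symmetric cycles. Then $H$ is concave on $[0,1]^{2n}$, it is $2W$-Lipschitz in the maximum norm, and $\max H=\max_{S,T}F(S,T)$.*

*Proof.* We use an elementary comparison. If $g:[0,1]\to[0,1]$ is non-decreasing and $\eta\ge0$, then
$$\int_\theta^1\alpha\le\int_\theta^1\tilde\alpha+\eta\ \text{ for all }\theta\quad\Longrightarrow\quad\int_0^1\alpha g\le\int_0^1\tilde\alpha g+\eta.\tag{8}$$
This holds because $g$ is an average of indicators of final intervals. By (6), (8) and Lemma 4, $I_u$ is $1$-Lipschitz in each of $y$ and $y'$. The Lipschitz bound for $H$ follows.

For concavity, it remains to prove that $I_u$ is jointly midpoint convex. Let $(y,y')$ be the midpoint of $(y^1,y'^1)$ and $(y^2,y'^2)$. Put $\alpha(\theta)=x_u(S_\theta)$ and $\beta(\theta)=x'_u(T_\theta)$, and define $\alpha_i,\beta_i$ likewise for the two endpoints. All these functions are non-increasing.

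Choose $i\in\{1,2\}$ and $\theta\in[0,1]$ uniformly, and let $\xi=\alpha_i(\theta)$ and $\zeta=\beta_i(1-\theta)$. Let $\xi^*,\zeta^*$ be their non-increasing rearrangements on $[0,1]$. The rearrangement inequality gives
$$\tfrac12\sum_iI_u(y^i,y'^i)=\mathbb E[\xi\zeta]\ge\int_0^1\xi^*(\theta)\,\zeta^*(1-\theta)\,d\theta.\tag{9}$$
For each $\theta$, the lowest values of $\xi$, of total probability $1-\theta$, can be taken on final intervals $[\theta_1,1]$ and $[\theta_2,1]$ with $(\theta_1+\theta_2)/2=\theta$. By (6) and the convexity of the envelope,
$$\int_\theta^1\xi^*=\tfrac12\sum_i\mathcal E_u(y^i-\theta_i\mathbf 1)\ge\mathcal E_u(y-\theta\mathbf 1)=\int_\theta^1\alpha .$$
Similarly, $\int_\theta^1\zeta^*\ge\int_\theta^1\beta$. Applying (8) twice, first to replace $\xi^*$ by $\alpha$ and then $\zeta^*$ by $\beta$, shows that the right side of (9) is at least $I_u(y,y')$.

Finally, $\mathcal E(y)\ge y$ and $\mathcal E'(y')\ge y'$ imply
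$$H(y,y')\le\int_0^1F(S_\theta,T_{1-\theta})\,d\theta.\tag{10}$$
Conversely, $\mathbf 1_S$ fits $x(S)$ and $\mathbf 1_T$ fits $x'(T)$, so $H(x(S),x'(T))=F(S,T)$. ∎

### B. Sampling Techniques

Algorithm 1 may divide by very small probabilities, so sampling need not recover its output accurately. We show instead that the sampled output exactly fits a nearby point.

Draw $O(\eta^{-2}(n+\log(1/\delta)))$ realizations of each model. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the empirical values of $x_u(S)$ and $x'_u(S)$ have error at most $\eta$ for all $u$ and all $S$. Call such a sample *accurate*.

Let $\tilde F$ be the empirical version of $F$. Define $\tilde H(y,y')$ by running Algorithm 1 on the empirical distributions and evaluating (7) empirically, with the final vectors $z,z'$ in place of the envelopes.

**Lemma 6.** *If both models have symmetric cycles and the sample is accurate, then $|\tilde H-H|\le4W\eta$ on $[0,1]^{2n}$.*

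*Proof.* Let $s$ be the empirical output on $y$. Since $s\le\mathbf 1$, we have $\|z-\hat x(s)\|_\infty\le\eta$. Put $\bar y_u=\hat x_u(s)$ if $s_u>0$, and $\bar y_u=\min\{y_u,\hat x_u(s)\}$ otherwise. Then $s$ fits $\bar y$ in the true model, and $\|\bar y-y\|_\infty\le\eta$. Define $\bar y'$ likewise.

Comparing (7) term by term gives $|\tilde H(y,y')-H(\bar y,\bar y')|\le2W\eta$. Theorem 3 gives $|H(\bar y,\bar y')-H(y,y')|\le2W\eta$. ∎

**Theorem 4.** *Let both models have symmetric cycles, and let $\varepsilon,\delta\in(0,1)$. A randomized algorithm returns, with probability at least $1-\delta$, seed sets with*
$$F(S,T)\ge\max F-\varepsilon W,$$
*in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* We run projected stochastic gradient ascent on a smoothed function. Scale so that $W=1$. Put $\rho=\varepsilon/40$, $\eta=\rho^2/n$ and $N=\lceil n^2/\rho^2\rceil$, and assume that the sample is accurate.

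On the cube $[\rho,1-\rho]^{2n}$, let $H_\rho(v)=\mathbb E\,H(v+\omega)$, with $\omega$ uniform in $[-\rho,\rho]^{2n}$. This function is concave and differentiable. Jensen's inequality gives $H_\rho\le H$, and the Lipschitz bound gives $\max H_\rho\ge\max H-4\rho$.

The $i$th partial derivative of $H_\rho$ is the expected difference of $H(v+\omega)$ between $\omega_i=\rho$ and $\omega_i=-\rho$, divided by $2\rho$. Estimate it using one draw of $\omega$, with $\tilde H$ in place of $H$. By Lemma 6, each coordinate of the estimate has bias at most $4\eta/\rho$ and absolute value at most $3$.

Take $N$ projected steps of size $1/(3\sqrt N)$. Telescoping the squared distances to a maximizer shows that the average iterate $\bar v$ satisfies
$$\mathbb E\,H_\rho(\bar v)\ge\max H_\rho-\frac{6n}{\sqrt N}-\frac{8n\eta}{\rho}.$$
Hence $\mathbb E\,H(\bar v)\ge\max H-18\rho$. By Markov's inequality, $H(\bar v)\ge\max H-36\rho$ with probability at least $1/2$. Repeat $\lceil\log_2(2/\delta)\rceil$ times and keep the point with the largest $\tilde H$.

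At this point, the empirical version of (10) holds by Lemma 3. Its right side is an average over at most $2n+1$ pairs. Return the pair with the largest $\tilde F$. Since $|\tilde F-F|\le2\eta$, its true value is at least $\max F-36\rho-6\eta\ge\max F-\varepsilon$.

The iterates need only inverse-polynomial precision, and Algorithm 1 solves a triangular linear system, so all bit lengths are polynomial. ∎

With $b=d=0$, Theorem 4 approximately maximizes $c\cdot x(S)$ for any $c$. Estimating the weights $c_u=p(u)-l(u)x'_u(T)$ by sampling then gives an approximate best response to any $T$. This requires symmetric cycles only in $\Omega^p$.

### C. More Than Two Promoters

Let promoters $1,\dots,m$ diffuse independently, with benefits
$$f_i=\sum_ux^i_u(S_i)\Big[p_i(u)-\sum_{j\ne i}l_{ij}(u)\,x^j_u(S_j)\Big].$$
All weights are non-negative, and $W$ is their sum. We require $l_{ij}=0$ unless $ij$ is an edge of a given *rivalry graph* $\Gamma$.

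**Theorem 5.** *Let all models have symmetric cycles, and let there be no budgets. If $\Gamma$ is bipartite, Theorem 4 holds for $\sum_if_i$, with time polynomial also in $m$. For each fixed non-bipartite $\Gamma$, there is $\varepsilon_\Gamma>0$ such that achieving additive error $\varepsilon_\Gamma W$ is NP-hard, even on one common acyclic network with all probabilities $1$.*

*Proof.* If $\Gamma$ is bipartite, use level $\theta$ on one side and $1-\theta$ on the other. The analogue of (7) has the same linear and envelope terms for each promoter, and a term $-(l_{ij}(u)+l_{ji}(u))I_u(y^i,y^j)$ for each user and each edge $ij$. The proofs above apply in dimension $mn$.

Otherwise, $\Gamma$ contains a cycle of length $2k+1$. Take a cubic graph and replace each edge by a path of length $2k+1$. This raises the independence number by $k$ per original edge [23]. An independent set of the new graph converts back with no larger deficit. Label all original vertices by one promoter on the cycle, and label each path by going once around the cycle.

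The network has a node for each vertex of the new graph, worth $1$ to the promoter labeling it. For each edge, with labels $i$ and $j$, it has a sink fed by both ends, where $l_{ij}=l_{ji}=1/2$. All other weights are zero.

A promoter gains nothing from seeds that do not carry its label. If $X$ is the union of the remaining seeds, the total benefit is $|X|$ minus the number of edges inside $X$. Deleting an end of such an edge does not lower this value, so the optimum is the independence number. The total weight is linear in the size of the cubic graph, and independent set is APX-hard on cubic graphs [21]. ∎

## VI. Strategic Rivals

### A. Equilibria

**Theorem 6.** *Let both models have symmetric cycles, and let there be no budgets.*

1. *Each side has a largest best response, which can only shrink as the opponent's seed set grows. A pure equilibrium exists.*
2. *A pure $\varepsilon W$-equilibrium can be found with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

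*Proof.* Suppose that $A$ maximizes $c\cdot x$ and $B$ maximizes $\tilde c\cdot x$, each up to an error $\gamma\ge0$. Put $\Delta=x(A\cup B)-x(B)\ge0$. Lemma 5 and the choice of $B$ give
$$c\cdot\Delta\ge-\gamma,\qquad\tilde c\cdot\Delta\le\gamma.\tag{11}$$

(1) If $\gamma=0$ and $\tilde c\ge c$, then $\tilde c\cdot\Delta\ge0$, so $A\cup B$ is optimal for $\tilde c$. With $\tilde c=c$, this shows that best responses are closed under union. Let $\mathrm{br}(T)$ and $\mathrm{br}'(S)$ be the largest ones. Net weights decrease as the opponent's set grows, so both maps reverse inclusion.

The sequence $S_0=\emptyset$, $S_{i+1}=\mathrm{br}(\mathrm{br}'(S_i))$ is therefore increasing. It reaches a fixed point $S$ within $n$ steps, and $(S,\mathrm{br}'(S))$ is a pure equilibrium.

(2) Approximate responses need not be monotone, so we add a small drift. Scale so that $W=1$, and put
$$N=\lceil8n/\varepsilon\rceil,\qquad\kappa=\varepsilon/(8nN),\qquad\gamma=\kappa^2/8.$$
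If $\tilde c\ge c+\frac\kappa2\mathbf 1$, then (11) gives $\|\Delta\|_1\le\kappa/2$. Thus
$$\tilde c\ge c+\tfrac\kappa2\mathbf 1\quad\Longrightarrow\quad x(A)\le x(B)+\tfrac\kappa2\mathbf 1.\tag{12}$$

Start with $S_0=\emptyset$. For $i=0,\dots,N-1$, use Theorem 4 to compute $T_i$ and then $S_{i+1}$, optimal up to $\gamma$ for the respective weights
$$c'_i(u)=p'(u)-l'(u)x_u(S_i)-i\kappa,\qquad c_i(u)=p(u)-l(u)x'_u(T_i)+i\kappa .$$

We claim that $x(S_i)\le x(S_{i+1})+\frac\kappa2\mathbf 1$ for all $i$. This is trivial for $i=0$. If it holds for $i$, then $c'_i\ge c'_{i+1}+\frac\kappa2\mathbf 1$, so (12) gives $x'(T_{i+1})\le x'(T_i)+\frac\kappa2\mathbf 1$. Hence $c_{i+1}\ge c_i+\frac\kappa2\mathbf 1$, and (12) gives the claim for $i+1$.

It follows that $\sum_{i<N}\|x(S_{i+1})-x(S_i)\|_1\le n+Nn\kappa$, so some term is at most $\varepsilon/4$. By sampling, find an index $i$ whose term is at most $\varepsilon/2$. At $(S_{i+1},T_i)$, either side can gain at most $\gamma+Nn\kappa+\varepsilon/2\le\varepsilon$. Divide the failure probability among the polynomially many calls. ∎

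### B. Damage to a Best-Responding Promoter

Let $\mathrm{OPT}(T)=\max_{S\subseteq V}f(S,T)$. The *damage* of a rival seed set is $D(T)=\mathrm{OPT}(\emptyset)-\mathrm{OPT}(T)$. It measures the loss that remains after the promoter has replanned its campaign.

**Theorem 7.** *Let $\Omega^p$ have symmetric cycles, and let $\Omega^r$ be arbitrary. Then $D$ is monotone and submodular. For any $k\ge1$, a set $T$ with $|T|\le k$ and*
$$D(T)\ge(1-1/e)\max_{|T^*|\le k}D(T^*)-\varepsilon W$$
*can be found with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The constant $1-1/e$ is best possible unless* NP $\subseteq$ BPP.

*Proof.* Monotonicity follows from $l\ge0$. Let $c_1,c_2,c_\cap,c_\cup$ be the promoter's net weights against $T_1$, $T_2$, $T_1\cap T_2$ and $T_1\cup T_2$. Each $x'_u$ is monotone and submodular, so
$$c_\cap\ge c_1,\qquad c_\cap\ge c_2,\qquad c_\cap+c_\cup\ge c_1+c_2 .$$
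Let $A,B$ be best responses to $T_1,T_2$, and put $o=x(A)+x(B)-x(A\cup B)$. The vectors $o$, $x(A)-o$ and $x(B)-o$ are non-negative. By Lemma 5,
$$\begin{aligned}\mathrm{OPT}(T_1\cap T_2)+\mathrm{OPT}(T_1\cup T_2)&\ge c_\cap\cdot x(A\cup B)+c_\cup\cdot o\\&=c_\cap\cdot(x(A)-o)+c_\cap\cdot(x(B)-o)+(c_\cap+c_\cup)\cdot o\\&\ge c_1\cdot x(A)+c_2\cdot x(B)\\&=\mathrm{OPT}(T_1)+\mathrm{OPT}(T_2).\end{aligned}$$
Thus $D$ is submodular.

Theorem 4 and sampling estimate each value of $D$ within $\varepsilon W/(2k)$. Each greedy step then loses at most $\varepsilon W/k$, and the usual analysis [24] gives the guarantee.

If $p=l=\mathbf 1$, then $S=V$ is always a best response, and $D(T)$ is the rival's expected spread. Optimality of the constant follows from the hardness of maximum coverage [25], [2]. ∎

## VII. Conclusions

We studied the OEBI model when the rival's seeds are also chosen. Without budgets and on networks with symmetric cycles, the joint benefit can be maximized up to a small additive error, pure equilibria exist, and the rival's damage has diminishing returns. Budgets, asymmetric cycles and odd cycles of rivalries each make the optimization hard.

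The results are theoretical. The running times are polynomials of high degree, and we report no experiments. It remains open to find a fast combinatorial algorithm, and to characterize all individual networks on which Theorem 2 holds.
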